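# Replacing Training Runs with Public Models: The Exact Limits of Observational Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Perplexity correlations choose pretraining data by examining public language models instead of training new ones. The existing theory recovers a regression vector from isotropic Gaussian losses, but it does not show that training on the selected data helps. We determine how much such selection can help. In our setting, every lab minimizes a weighted loss over its own arbitrary model class, the weights are hidden and confounded with that class, and benchmark error follows a single-index model with unknown link. For Gaussian variation in the weights, we prove that a lab with $N$ public models and $K$ training runs trails the best of $M$ random runs by a minimax regret of
$$(1+o(1))\,\frac{\sqrt{\log M}-\sqrt{\log K}}{2\sqrt{\log N}}$$
whenever $M/K\to\infty$ and $\log M=o(\log N)$. The upper bound holds for any number of domains and uses only losses and noisy benchmark rankings. The lower bound holds even if all training mixtures are disclosed and the $K$ runs are adaptive. We also prove a dimension-free inequality between the covariance of a minimizer's losses and their response to reweighting. It yields a polynomial-time method that improves the trained model using polynomially many public ones.

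## 1 Introduction

The direct way to choose a pretraining mixture is to train on many candidates and keep the winner. Thrush, Potts and Hashimoto (2024) proposed a much cheaper route: measure the per-domain losses of public models, find the domains that predict a benchmark, and train on those. Their experiments were successful. Shum et al. (2025) later stated the underlying belief as a hypothesis: data that predicts an ability also teaches it.

Why should this work, and how much training can it replace? Public models differ in architecture and scale, their mixtures are unknown, and domains far outnumber models. The regression vector generally cannot be recovered. A vector that predicts well on existing models may also fail on a model that was trained to exploit it.

We answer both questions for learners that minimize their training objective. Our starting observation is that the loss vector of such a learner is the gradient of a concave function of its data weights, whatever the architecture. This forces a quantitative link between prediction and teaching: any combination of losses that fluctuates with the data responds to being upweighted (Theorem 1). It also lets us control a reweighting by checking the prediction error at a step only half as long (Proposition 1).

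Our main result, Theorem 2, gives the minimax regret with its exact leading constant. With a single training run, coming within a small $\rho$ of the best of $M$ runs takes
$$N=M^{(1+o(1))/(4\rho^2)}$$
public models. Public models can therefore replace random search, in any dimension, but the worst-case price is steep. Disclosing their mixtures leaves this formula unchanged, which justifies using losses in place of the hidden mixtures. Smaller gains are much cheaper. If the better of two random runs gains $G$, then $\mathrm{poly}(1/G)$ public models secure a gain of order $G^2$ (Theorem 3).

## 2 Related Work

Most targeted data selection methods train proxy models (Xie et al., 2023; Liu et al., 2024; Thudi et al., 2025). We study the observational setting and single-index model of Thrush et al. (2024). Extending Plan et al. (2016) and Chen and Banerjee (2017), they show that an expected rank correlation orders the index weights correctly when the losses are isotropic Gaussian. They also observe that training on the exact index weights is optimal if those weights are nonnegative. We let training generate the losses, and we analyze the model trained from a finite-sample estimate. We know of no earlier guarantee or lower bound for that problem.

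Under a Gibbs posterior, the response to reweighting equals a covariance (Giordano et al., 2018; Baker et al., 2025). Independently trained minimizers do not satisfy this identity, and Theorem 1 is an inequality that takes its place. The description of a perturbed minimizer through its value function is standard (Abernethy et al., 2014).

Our lower bound is an instance of proxy overoptimization (Gao et al., 2023). Mroueh (2024) bounds proxy and true reward gains in terms of divergence from a reference policy. In that setting the output distribution is chosen directly, whereas we can only alter the objective of an unknown optimizer. Classical tools are credited where we use them.

## 3 Problem Setting

**Recipes.** There are $D$ domains. A *recipe* $r$ consists of a compact set $\mathcal X_r\subset\mathbb R^D$ of attainable loss vectors, a continuous penalty $c_r$ on $\mathcal X_r$, and a distribution $\pi_r$ of default data weights. Training on weights $w$ returns
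$$x_r(w)\in\arg\min_{x\in\mathcal X_r}\ \langle w,x\rangle+c_r(x),\tag{1}$$
with ties broken measurably. Architecture, scale and regularization are all absorbed into $(\mathcal X_r,c_r)$. We assume no convexity or smoothness. We normalize so that $\mathcal X_r$ lies in the Euclidean unit ball and has diameter at most $1$. Losses in $[0,1]$ divided by $\sqrt D$ satisfy this.

**Public models.** Recipes $r_1,\dots,r_N$ are drawn independently from an unknown distribution. Lab $i$ draws $w_i\sim\pi_{r_i}$ and releases a model with losses $x_i=x_{r_i}(w_i)$ and benchmark error
$$y_i=f(\langle\theta^*,x_i\rangle+\epsilon_i).$$
The link $f$ is unknown and strictly increasing, $\theta^*$ is unknown with $|\theta^*|\le1$, and the $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are independent of everything else. The noise level $\sigma>0$ is fixed and known, and constants $C$ depend only on $\sigma$. Since $\pi_r$ is part of the recipe, mixtures may be confounded with architectures.

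Our own recipe $r$ is one more independent draw, and we can sample from $\pi_r$. We judge weights by the *index* $s(w)=\langle\theta^*,x_r(w)\rangle$, where lower is better.

**Variation in the weights.** An instance is *Gaussian* if $\pi_r=\mathcal N(\mu_r,I)$ with arbitrary means $\mu_r$. When the entries of $\mu_r$ are large, the weights are positive with high probability and normalize to a mixture.

More generally, for $\kappa\ge1$, an instance is *$\kappa$-regular* if there is a known closed convex cone $\mathcal C\ni\theta^*$ such that every $\pi_r$ has two properties:

1. It has a log-concave density and satisfies the Poincaré inequality $\operatorname{Var}\psi\le\mathbb E|\nabla\psi|^2$.
2. For $v\in\mathcal C$, its translate by $v$ has a likelihood ratio with second moment at most $e^{\kappa^2|v|^2}$ under $\pi_r$.

Gaussian instances are $1$-regular with $\mathcal C=\mathbb R^D$. Appendix E covers Dirichlet mixtures with nonnegative $\theta^*$.

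**Regret.** A selector chooses weights $\hat w_1,\dots,\hat w_K$ to train on. We compare it with random search, crediting each side with its best model:
$$\mathrm{regret}=\mathbb E\min_{k\le K}s(\hat w_k)-\mathbb E\min_{j\le M}s(w^{(j)}),\qquad w^{(j)}\overset{\text{iid}}\sim\pi_r .$$
The case $K=1$ is selection with no exploratory training.

An *observational* selector sees only the $x_i$, the ranking of the $y_i$, and samples from $\pi_r$. It fixes all $K$ weight vectors in advance. A *privileged* selector also knows $f$, $\pi_r$, the public weights, and the exact public indices. After each of its runs, it sees the loss vector and exact index before choosing the next weights.

## 4 Methods

We first give an efficient algorithm, and then the two facts about minimizers that drive the analysis.

### 4.1 Algorithm

**Estimating a predictor.** Split the public models into $n=\lfloor N/2\rfloor$ pairs. Set $d_k=x_{2k-1}-x_{2k}$ and $b_k=\mathbf 1\{y_{2k-1}>y_{2k}\}$. The link drops out:
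$$\mathbb P(b_k=1\mid d_k)=F(\langle\theta^*,d_k\rangle),\qquad F(u)=\Phi\big(u/(\sqrt2\sigma)\big).$$
Here $\Phi$ is the standard normal CDF, and we write $\bar\Phi=1-\Phi$. Let $\Pi$ project onto the intersection of $\mathcal C$ with the unit ball. Starting from $\beta_1=0$, compute
$$\beta_{k+1}=\Pi\Big(\beta_k+\frac{b_k-F(\langle\beta_k,d_k\rangle)}{2\sqrt n}\,d_k\Big),\qquad\hat\theta=\frac1n\sum_{k=1}^n\beta_k.\tag{2}$$
This is an online GLM-tron (Kakade et al., 2011). Its first increment is proportional to the pairwise correlation of Chen and Banerjee (2017). Later increments correlate losses with whatever remains unexplained.

**Selecting data.** Draw default weights $w\sim\pi_r$ and train on $w+t\hat\theta$, where $t$ is a step size. For $K$ runs, use $K$ independent draws.

### 4.2 Theory

#### 4.2.1 Losses that fluctuate must respond

Let $h(w)$ be the minimum value in (1). Then $h$ is concave and $x_r=\nabla h$ almost everywhere. The matrix $\mathbb E[-\nabla^2h]$ is the average causal response of the losses to the weights.

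**Theorem 1.** *Let $\pi$ be a log-concave distribution on $\mathbb R^D$ satisfying $\operatorname{Var}\psi\le P^2\,\mathbb E|\nabla\psi|^2$ for all smooth $\psi$. Let $h$ be concave and $C^2$ with bounded Hessian, and suppose $\nabla h$ takes values in a ball of radius $R$. Then*
$$\operatorname{Cov}_\pi(\nabla h)\ \preceq\ 2RP\ \mathbb E_\pi[-\nabla^2h].$$

The inequality holds in every direction and involves neither $D$ nor the bound on the Hessian. Smoothing $h(w)=-|w|$ under the standard Gaussian on $\mathbb R$ shows that the constant $2$ cannot be lowered below $\sqrt{\pi/2}$. Integrating the inequality gives a statement for finite steps that needs no smoothness.

**Corollary 1.** *Fix a recipe satisfying property 1 and any $\theta\in\mathbb R^D$. Let $G_\theta=\frac12\mathbb E|\langle\theta,x_r(w)-x_r(w')\rangle|$ for independent $w,w'\sim\pi_r$. For all $t>0$,*
$$\mathbb E\langle\theta,\,x_r(w)-x_r(w+t\theta)\rangle\ \ge\ \frac{tG_\theta^2}{1+tG_\theta}.$$

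Both proofs are in Appendix A.

#### 4.2.2 Stepping beyond the data

A sample of $N$ Gaussian weight vectors is informative about shifts of length up to about $\sqrt{2\log N}$. The next result allows a step size $t$ twice that large.

**Proposition 1.** *Fix a recipe, vectors $\theta^*,\hat\theta,w,w'$, and $t>0$. Put $\tilde\theta=2\hat\theta-\theta^*$. Then*
$$s(w+t\hat\theta)-s(w')\le\frac{|w-w'|}{t}+\Big\langle\hat\theta-\theta^*,\ x_r(w')-x_r\big(w+\tfrac t2\tilde\theta\big)\Big\rangle.$$

*Proof.* We use cyclic monotonicity (Rockafellar, 1966) at three points. Let $u_0=w'$, $u_1=w+\frac t2\tilde\theta$ and $u_2=u_1+\frac t2\theta^*=w+t\hat\theta$, and write $z_j=x_r(u_j)$. In (1), compare $z_2$ with $z_0$ at $u_2$, $z_1$ with $z_2$ at $u_1$, and $z_0$ with $z_1$ at $u_0$. When the three inequalities are added, the penalties cancel:
$$\tfrac t2\langle\theta^*,z_2-z_0\rangle+\langle u_1-u_0,z_1-z_0\rangle\le0.$$
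Substituting $u_1-u_0=(w-w')+\frac t2\theta^*+t(\hat\theta-\theta^*)$ and using $|z_1-z_0|\le1$ gives
$$\tfrac t2\langle\theta^*,z_2-z_0\rangle+\tfrac t2\langle\theta^*,z_1-z_0\rangle\le|w-w'|+t\langle\hat\theta-\theta^*,z_0-z_1\rangle.$$
Comparing $z_1$ and $z_2$ at both $u_1$ and $u_2$ shows that $\langle\theta^*,z_2\rangle\le\langle\theta^*,z_1\rangle$. So the left side is at least $t\langle\theta^*,z_2-z_0\rangle$. ∎

If $\hat\theta$ is the shortest vector in a convex set containing $\theta^*$, then $|\tilde\theta|\le1$. The prediction error is then evaluated only at a shift of length at most $t/2$. It need not be small at the model we actually train.

## 5 Results

### 5.1 The exchange rate between public models and training runs

Let $\mathcal R_{\rm obs}$ and $\mathcal R_{\rm priv}$ be the minimax regrets of observational and privileged selectors. The worst case ranges over Gaussian instances of every dimension.

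**Theorem 2.** *If $M/K\to\infty$ and $\log M/\log N\to0$, then both $\mathcal R_{\rm obs}$ and $\mathcal R_{\rm priv}$ equal*
$$(1+o(1))\,\frac{\sqrt{\log M}-\sqrt{\log K}}{2\sqrt{\log N}}.$$

The upper bound (Appendix B) uses $t\approx2\sqrt{2\log N}$ and a minimum-norm estimator that is accurate on all but a $\mathrm{polylog}(N)/N$ fraction of models. That estimator searches a quasi-polynomial list of candidates. The polynomial-time estimator (2) comes within a factor $4\sqrt2+o(1)$ of the optimum (Appendix D).

The lower bound (Appendix C) gives each recipe one good model and many decoys. The decoys look good to the predictor but bring no gain, and they are slightly too rare to appear in the public data. Any detectable direction that favors the good model favors the decoys equally. Requiring $\theta^*\ge0$ weakens the lower bound by at most a factor $\sqrt2$.

### 5.2 Gains from polynomially many public models

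Take $K=1$, and call $\mathbb Es(w)-\mathbb Es(\hat w_1)$ with $w\sim\pi_r$ the *gain*. The gain from training twice on default weights and keeping the better model is
$$G=\tfrac12\,\mathbb E|s(w)-s(w')|.$$
This quantity measures how much the data matters to the benchmark.

**Theorem 3.** *(a) On every $\kappa$-regular instance, for $N\ge2$ and $t>0$, the algorithm of Section 4.1 has gain at least*
$$\frac{tG^2}{1+tG}-Ce^{\kappa^2t^2/2}N^{-1/4}.$$
*(b) Let $N\ge11$ and $0<G_0\le1/40$. For every privileged selector there is a Gaussian instance with $G\ge G_0$ on which its gain is at most*
$$\min\big\{10G_0,\ 400G_0^2\sqrt{\log N}+1/N\big\}.$$

With $t=1/\kappa$, part (a) gives a gain of order $G^2/\kappa$ from $C\kappa^4G^{-8}$ public models, regardless of $D$. With $t=\frac12\sqrt{\log N}$, the two parts match. The best guaranteed gain on Gaussian instances with $G\ge G_0$ is $\Theta(\min\{G_0,G_0^2\sqrt{\log N}\})$ once $N\ge CG_0^{-16}$.

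### 5.3 Why marginal correlations are not enough

The residual in (2) matters. Let $\theta^*=(1,1,0)/\sqrt2$ and $o=(o_1,o_2,\frac{o_1+o_2}2)$, with $o_1,o_2$ independent and uniform on $[0,\frac14]$. Give a recipe the two loss vectors $o\pm\alpha(1,1,-2)$, no penalty, and Gaussian weights with equal means.

The population coefficient of Thrush et al. for domain $j$ is proportional to $\mathbb E[\psi(s)\Phi_j(x_j)]$. Here $\Phi_j$ is the CDF of the $j$th loss, and $\psi(s)=\mathbb E[\operatorname{sign}(y-y')\mid s]$ is strictly increasing. At $\alpha=0$, only the third loss is an increasing function of $s$, so it has the strictly largest coefficient by the rearrangement inequality. This persists for small $\alpha>0$. With a budget of one domain, their rule picks domain 3, which yields the worse model for every recipe.

## 6 Conclusion

For loss-minimizing learners, public models with hidden data can replace exploratory training, and Theorem 2 gives the exact asymptotic price. Our results assume exact minimization and a correct single-index model, and the sharp constant is for Gaussian weights. The lower bound uses very high dimension and a recipe absent from the public sample. It leaves room for better rates under further assumptions, which must rule out gains in predicted performance that no public model has exhibited.

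## References

- Abernethy, Lee, Sinha, Tewari (2014). Online linear optimization via smoothing. COLT.
- Anthony, Bartlett (2000). Function learning from interpolation. *Combin. Probab. Comput.*
- Baker, Wang, Hoogland, Murfet (2025). Structural inference: interpreting small language models with susceptibilities.
- Bobkov (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*
- Borell (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*
- Chen, Banerjee (2017). Robust structured estimation with single-index models. ICML.
- Cordero-Erausquin, Fradelizi, Maurey (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*
- Gao, Schulman, Hilton (2023). Scaling laws for reward model overoptimization. ICML.
- Giordano, Broderick, Jordan (2018). Covariances, robustness, and variational Bayes. *JMLR*.
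- Kakade, Kalai, Kanade, Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS.
- Liu et al. (2024). RegMix: data mixture as regression for language model pre-training.
- Mroueh (2024). Information theoretic guarantees for policy alignment in large language models. arXiv:2406.05883.
- Plan, Vershynin, Yudovina (2016). High-dimensional estimation with geometric constraints. *Inf. Inference*.
- Rockafellar (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.*
- Shum et al. (2025). Predictive data selection: the data that predicts is the data that teaches. arXiv:2503.00808.
- Thrush, Potts, Hashimoto (2024). Improving pretraining data using perplexity correlations. arXiv:2409.05816.
- Thudi, Rovers, Ruan, Thrush, Maddison (2025). MixMin: finding data mixtures via convex minimization. arXiv:2502.10510.
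- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives. NeurIPS.
- Xie et al. (2023). DoReMi: optimizing data mixtures speeds up language model pretraining. NeurIPS.
- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
- Zhang (2002). Covering number bounds of certain regularized linear function classes. *JMLR*.

## A Covariance and Response

Throughout this appendix, $\|\cdot\|$ is the $L^2(\pi)$ norm, with the Hilbert–Schmidt norm on matrices.

### A.1 Lemma 1

*Let $\pi=e^{-U}$ with $U$ smooth and convex, and with Poincaré constant $P$ as in Theorem 1. Put $\mathcal Lu=\Delta u-\langle\nabla U,\nabla u\rangle$. For $u\in C_c^\infty$, we have $\|\nabla^2u\|\le\|\mathcal Lu\|$ and $\|\nabla u\|\le P\|\mathcal Lu\|$. The functions $\mathcal Lu$ are dense among mean-zero functions in $L^2(\pi)$.*

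*Proof.* These facts are standard, and the density statement is proved by Cordero-Erausquin et al. (2004). Bochner's identity
$$\|\mathcal Lu\|^2=\|\nabla^2u\|^2+\mathbb E[\nabla u^\top\nabla^2U\,\nabla u]$$
gives the first inequality. The second follows from $\|\nabla u\|^2=-\mathbb E[(u-\mathbb Eu)\mathcal Lu]\le P\|\nabla u\|\,\|\mathcal Lu\|$. ∎

### A.2 Full Proof of Theorem 1

Convolving $\pi$ with $\mathcal N(0,\varsigma^2I)$ gives a smooth positive log-concave density and increases $P^2$ by at most $\varsigma^2$. Since $\nabla h$ and $\nabla^2h$ are bounded and continuous, we can let $\varsigma\to0$ at the end. We may therefore assume that Lemma 1 applies.

Let $H=-\nabla^2h\succeq0$, and let $x$ be $\nabla h$ minus the center of the ball, so that $|x|\le R$. Fix $u\in C_c^\infty$. Apply the identity $\mathbb E[\psi\,\mathcal Lu]=-\mathbb E\langle\nabla\psi,\nabla u\rangle$ to $\psi=\langle\nabla u,x\rangle$, whose gradient is $(\nabla^2u)x-H\nabla u$. This gives
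$$\mathbb E[\nabla u^\top H\nabla u]=\mathbb E[\nabla u^\top(\nabla^2u)x]+\mathbb E[\langle\nabla u,x\rangle\mathcal Lu]\le R\|\nabla u\|\big(\|\nabla^2u\|+\|\mathcal Lu\|\big)\le2RP\|\mathcal Lu\|^2.$$
Now apply the same identity to $\psi=\langle\theta,x\rangle$, and use Cauchy–Schwarz for the form $H$:
$$\big(\mathbb E[\langle\theta,x\rangle\mathcal Lu]\big)^2=\big(\mathbb E[\theta^\top H\nabla u]\big)^2\le\mathbb E[\theta^\top H\theta]\cdot2RP\|\mathcal Lu\|^2.$$
Letting $\mathcal Lu$ tend to $\langle\theta,x-\mathbb Ex\rangle$ yields $\operatorname{Var}\langle\theta,x\rangle\le2RP\,\mathbb E[\theta^\top H\theta]$. ∎

### A.3 Corollary 1

Convolve the value function $h$ with a narrow Gaussian. The result is concave, has bounded Hessian, and has gradient in the unit ball. As the width shrinks, its gradient converges to $x_r$ almost everywhere. By dominated convergence, it suffices to treat such smooth $h$.

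Let $S_\tau=\langle\theta,\nabla h(w+\tau\theta)\rangle$, which is nonincreasing in $\tau$. Put $\Gamma(\tau)=\mathbb E[S_0-S_\tau]=\mathbb E|S_0-S_\tau|$, and let $S'_\tau$ be an independent copy. Theorem 1 with $R=P=1$, followed by Jensen's inequality and the triangle inequality, gives
$$\Gamma'(\tau)\ge\tfrac12\operatorname{Var}S_\tau\ge\big(\tfrac12\mathbb E|S_\tau-S_\tau'|\big)^2\ge(G_\theta-\Gamma(\tau))_+^2.$$
If $\Gamma(t)\ge G_\theta$, we are done. Otherwise $1/(G_\theta-\Gamma)$ has derivative at least $1$ on $[0,t]$. Hence $G_\theta-\Gamma(t)\le G_\theta/(1+tG_\theta)$, which is the claim. ∎

## B The Upper Bound in Theorem 2

### B.1 Lemma 2

*Let $N$ be large and $\gamma=(\log N)^{-2}$. There are a number $\delta\asymp(\log N)^{16}/N$ and an estimator $\hat\theta$, computed from the pairs $(d_k,b_k)$, such that with probability $1-O(\gamma)$,*
$$|2\hat\theta-\theta^*|\le1\qquad\text{and}\qquad\mathbb P_d\big(|\langle\hat\theta-\theta^*,d\rangle|>C\gamma\big)\le\delta,$$
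*where $d$ is the difference of two fresh loss vectors.*

*Proof.* **A cover.** We follow Zhang (2002). Take at most $2n$ vectors $d_i$ of norm at most $2$, and any $\theta$ with $|\theta|\le2$. Start from $\beta=0$. While some $|\langle\theta-\beta,d_i\rangle|>\gamma$, add $\pm\frac\gamma4d_i$ to $\beta$ with the matching sign. Each step lowers $|\theta-\beta|^2$ by at least $\gamma^2/4$, so there are at most $16/\gamma^2$ steps.

Let $\mathcal B$ be the set of all sums of at most $16/\gamma^2$ such increments. It approximates every $\theta$ to within $\gamma$ on all the $d_i$, and $|\mathcal B|\le e^\ell$ for $\ell=16\gamma^{-2}\log(4n+1)$.

**Denoising.** We use a minimum-distance test in the style of Yatracos (1985). Build $\mathcal B$ from $d_1,\dots,d_n$. Write $p_i(\beta)=F(\langle\beta,d_i\rangle)$ and $\gamma'=\gamma\max\{1,\sup F'\}$. For $\beta,\beta'\in\mathcal B$, let
$$I(\beta,\beta')=\{i:p_i(\beta)-p_i(\beta')\ge5\gamma'\}.$$
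Condition on the $d_i$. By Hoeffding's inequality, with probability at least $1-2e^{2\ell}e^{-8\ell}$, every such set $I$ satisfies
$$\Big|\sum_{i\in I}(b_i-p_i(\theta^*))\Big|\le\gamma'|I|+\ell/\gamma'.$$
Choose any $\hat\beta\in\mathcal B$ with $|\sum_{i\in I}(b_i-p_i(\hat\beta))|\le2\gamma'|I|+\ell/\gamma'$ for all these sets. The approximation $\beta_0\in\mathcal B$ of $\theta^*$ qualifies, so $\hat\beta$ exists.

For $I=I(\hat\beta,\beta_0)$ or $I=I(\beta_0,\hat\beta)$, we get $5\gamma'|I|\le4\gamma'|I|+2\ell/\gamma'$. Therefore $|p_i(\hat\beta)-p_i(\theta^*)|\le6\gamma'$ for all but $4\ell/\gamma^2$ indices.

**Interpolation.** Draw an independent uniform set $S$ of $n'=\lfloor n\gamma^3/\ell\rfloor$ indices. It misses the exceptional indices with probability at least $1-4\gamma$. In that case the closed convex set
$$\{\theta:\ |\theta|\le1,\ \ |p_i(\theta)-p_i(\hat\beta)|\le6\gamma'\text{ for all }i\in S\}$$
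contains $\theta^*$. Let $\hat\theta$ be its shortest element, or $0$ if the construction fails. Then $\langle\hat\theta,\theta^*-\hat\theta\rangle\ge0$, so
$$|2\hat\theta-\theta^*|^2=|\theta^*|^2-4\langle\hat\theta,\theta^*-\hat\theta\rangle\le1.$$
Moreover, $|\langle\hat\theta-\theta^*,d_i\rangle|\le\rho:=12\gamma'/c_\sigma$ for $i\in S$, where $c_\sigma=\min_{[-2,2]}F'$.

**Generalization.** We use a double sample, as in Anthony and Bartlett (2000). The $d_i$ with $i\in S$ are i.i.d. Put $\delta=8\ell/n'$, which has the stated order. Suppose some $\theta$ with $|\theta|\le2$ has $|\langle\theta,d_i\rangle|\le\rho$ on $S$, but $\mathbb P_d(|\langle\theta,d\rangle|>\rho+2\gamma)>\delta$. By Chebyshev's inequality, a second sample of size $n'$ contains at least $4\ell$ such violations with probability at least $\frac12$.

Some $\beta$ in the cover of the pooled sample then has $|\langle\beta,d\rangle|>\rho+\gamma$ at no point of the first sample and at $4\ell$ or more points of the second. Under random swaps of corresponding points, this has probability at most $2^{-4\ell}$ for each $\beta$. So such a $\theta$ exists with probability at most $2e^\ell2^{-4\ell}=O(\gamma)$. Apply this to $\theta=\hat\theta-\theta^*$. ∎

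### B.2 Lemma 3

Let $m_k$ denote the expected maximum of $k$ independent standard Gaussians.

*Fix a Gaussian recipe, vectors $\theta^*,\hat\theta,x^\circ$, and $t>0$. Put $e(x)=\langle\hat\theta-\theta^*,x-x^\circ\rangle$ and $\tilde\theta=2\hat\theta-\theta^*$. For $K\le M$, training on $w^{(k)}+t\hat\theta$, $k\le K$, has regret at most*
$$\frac{m_M-m_K}{t}+\mathbb E\max_{j\le M}\big|e(x_r(w^{(j)}))\big|+\mathbb E\max_{k\le K}\big|e\big(x_r(w^{(k)}+\tfrac t2\tilde\theta)\big)\big|.$$

*Proof.* Define the $(1/t)$-Lipschitz function
$$\Lambda(w)=\inf_{w'}\big\{s(w')+e(x_r(w'))+|w-w'|/t\big\}.$$
Proposition 1 and the choice $w'=w$ give
$$s(w+t\hat\theta)+e\big(x_r(w+\tfrac t2\tilde\theta)\big)\le\Lambda(w)\le s(w)+e(x_r(w)).$$
Gaussian isoperimetry (Borell, 1975) says that the $\tau$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+\tau)$. Applied to the sublevel sets of $\Lambda$, it shows that $\Lambda(w)$ has the law of $\psi(\xi)$, where $\xi\sim\mathcal N(0,1)$ and $\psi$ is nondecreasing and $(1/t)$-Lipschitz. Hence
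$$\mathbb E\min_{k\le K}\Lambda(w^{(k)})-\mathbb E\min_{j\le M}\Lambda(w^{(j)})=\mathbb E\Big[\psi\big(\min_{k\le K}\xi_k\big)-\psi\big(\min_{j\le M}\xi_j\big)\Big]\le\frac{m_M-m_K}t.$$
Combining the last two displays proves the lemma. ∎

### B.3 Lemma 4

*Suppose $Q=\log(M/K)\to\infty$. Define $a,a'$ by $\bar\Phi(a)=Q/M$ and $\bar\Phi(a')=1/(KQ)$. Then both $m_M-m_K$ and $a-a'$ are asymptotic to $\sqrt{2\log M}-\sqrt{2\log K}$.*

*Proof.* Mills' ratio gives the standard estimate $m_{k+1}-m_k=\int\Phi^k\bar\Phi\sim1/(k\sqrt{2\log k})$. Summing it proves the first claim when $K\to\infty$. When $K$ is bounded, both sides are asymptotic to $\sqrt{2\log M}$. Passing to subsequences covers the general case.

The map $y\mapsto\bar\Phi^{-1}(e^{-y})$ has derivative $(1+o(1))/\sqrt{2y}$ as $y\to\infty$. With $y_1=\log K+\log Q$ and $y_2=\log M-\log Q$, we get
$$a-a'\sim\frac{2(y_2-y_1)}{\sqrt{2y_2}+\sqrt{2y_1}}.$$
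Since $\log Q=o(Q)$ and $Q\le\log M$, dropping the $\log Q$ terms changes this by a factor $1+o(1)$. ∎

### B.4 Full Proof

Use the estimator of Lemma 2, and set
$$z=\sqrt{2\log(K/\gamma)},\qquad t/2=\sqrt{2\log(1/\delta)}-z=(1-o(1))\sqrt{2\log N}.$$
The event that the estimator fails contributes $O(\gamma)$ to the regret. Condition on public data for which it succeeds. By Fubini's theorem, there is an $x^\circ$ in the unit ball such that the function $e$ of Lemma 3 satisfies $\mathbb P(|e(x_r(w))|>C\gamma)\le\delta$. This probability is over both $r$ and $w\sim\pi_r$. Also $|e|\le4$.

The shift $v=\frac t2\tilde\theta$ has $|v|\le t/2$. Under the shifted law, the log likelihood ratio is $|v|\xi+|v|^2/2$ with $\xi$ standard normal. Splitting on whether $\xi>z$ gives
$$\mathbb P\big(|e(x_r(w+v))|>C\gamma\big)\le e^{-z^2/2}+\delta e^{tz/2+t^2/8}=2\gamma/K.$$
Lemma 3 now bounds the regret by $(m_M-m_K)/t+O(\gamma+M\delta)$. By Lemma 4, the first term is asymptotic to the expression in Theorem 2. That expression is at least $Q/(4\log N)$, so it dominates both $\gamma$ and $M\delta=N^{-1+o(1)}$. ∎

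## C Lower Bounds

### C.1 Lemma 5

*Fix $N,K\ge1$, $\eta\in(0,\frac12]$ and $a,B,\delta>0$. Put*
$$\lambda=\eta\sqrt{\frac{1-\eta^2}{4-3\eta^2}}\in[0.48\eta,\ 0.5\eta].$$
*For every privileged selector there is a Gaussian instance with the following properties.*

1. *Each recipe has one good model, of index $-\lambda$. All its other models have index $0$.*
2. *For each recipe, default weights yield the good model with probability between $\bar\Phi(a)-\bar\Phi(B)-\delta$ and $\bar\Phi(a)$.*
3. *If $a':=a-\eta B>0$, the selector ever trains its good model with probability at most $K\bar\Phi(a')+N\bar\Phi(B)+\delta$.*

*Proof.* **The instance.** We hide directions in a random frame, as is usual in oracle lower bounds (e.g. Woodworth and Srebro, 2016). We may assume $\delta<1$. We will choose $\nu>0$ small, then $L$ and $J$ large, and finally $d$ large.

Work in $\mathbb Re_0\oplus\mathbb R^d$. Let $u,\zeta_1,\dots,\zeta_L,\varphi_1,\dots,\varphi_J$ be a uniformly random orthonormal frame in $\mathbb R^d$. Define the acute angle $\omega$ by $\sin\omega=\eta/\sqrt{2-\eta^2}$, and set
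$$\theta^*=\frac{\cos\omega\,e_0+u}{\sqrt{1+\cos^2\omega}},\qquad v_l=\sin\omega\,\zeta_l-\cos\omega\,u,\qquad h_l=\cos\omega\,\zeta_l+\sin\omega\,u.$$
With $p_l=(e_0+v_l)/\sqrt2$, define the unit vector
$$g_l=\eta p_l+\sqrt{1-\eta^2}\,h_l=\tfrac\eta{\sqrt2}\,e_0+\sqrt{1-\eta^2/2}\ \zeta_l.\tag{3}$$
Direct computation gives $\langle\theta^*,p_l\rangle=\langle\theta^*,\varphi_j\rangle=0$ and $\langle\theta^*,g_l\rangle=\lambda$.

There are $L$ equally likely recipes. All have weights $\mathcal N(\mu,I)$ for one fixed $\mu$, and $f$ is any fixed link. Write $q=w-\mu$ and absorb $\langle\mu,x\rangle$ into the penalty, so that training maximizes the payoff listed below. Ties follow a fixed order of the labels. Define $T$ by $J\bar\Phi(T)=\delta/(2N)$. Recipe $l$ has these models:

| Label | Loss vector | Payoff |
|---|---|---|
| plain | $0$ | $0$ |
| good | $-g_l$ | $\langle q,g_l\rangle-a$ |
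| decoy $0$ | $-\eta p_l$ | $\eta(\langle q,p_l\rangle-B)$ |
| decoy $j$, $1\le j\le J$ | $-\eta(p_l+\varphi_j)$ | $\eta(\langle q,p_l+\varphi_j\rangle-B-T)$ |

The vectors $p_l,h_l,\varphi_1,\dots,\varphi_J$ are orthonormal, so all norms and pairwise distances are at most $1$. Property 1 holds.

**Default weights.** When $q\sim\mathcal N(0,I)$, some decoy has nonnegative payoff with probability at most $\bar\Phi(B)+\delta/(2N)$. Otherwise, up to a null event, the good model wins exactly when $\langle q,g_l\rangle>a$. This proves property 2 for every frame.

**A coupled experiment.** Consider a modified experiment in which public labs cannot train decoys and our lab cannot train its good model. Run it with the same randomness as the real one. The two agree until one of those models is trained in the real experiment.

A public decoy occurs with probability at most $N\bar\Phi(B)+\delta/2$. Our recipe $l$ equals a public recipe with probability at most $N/L$, and we assume from now on that it does not. It remains to bound the probability that the good model would have won on one of the $K$ queries of the modified experiment.

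Condition on the recipe labels, the public weights and noise, the selector's randomness, all $\zeta_{l'}$ with $l'\ne l$, and $v_l$. By the second expression in (3), this fixes the modified public data. The pair $(v_l,h_l)$ is a rotation of $(\zeta_l,u)$. So $h_l,\varphi_1,\dots,\varphi_J$ remain a uniform frame in a fixed subspace $W$ of dimension $d-L$. Each of our runs has index $0$ and reveals only a label and at most one $\varphi_j$. In particular, the queries are functions of $\varphi_1,\dots,\varphi_J$ alone.

**One query.** Project the query $q$ onto the part of $W$ orthogonal to the previously revealed $\varphi_j$. Write this projection as $\varrho\sqrt d\,o$, where $\varrho\ge0$ and $o$ is a unit vector in that subspace. Set $Z=\sqrt d\langle h_l,o\rangle$, and set $Z_j=\sqrt d\langle\varphi_j,o\rangle$ for unrevealed $j$. If the good model beats all decoys, the terms $\eta\langle q,p_l\rangle$ cancel and
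$$\sqrt{1-\eta^2}\,\varrho Z\ \ge\ a'+\eta\big(\varrho\max_jZ_j-T\big)_+>0.$$
Take $J$ large enough that $\eta T\ge a'$. If $\max_jZ_j\ge(1-\nu)T$, the right side is at least
$$a'+a'\big((1-\nu)\varrho-1\big)_+\ge(1-\nu)a'\varrho.$$
So, whatever the size of the query, a win requires
$$Z\ge(1-\nu)a'\qquad\text{or}\qquad\max_jZ_j<(1-\nu)T.$$

For the first event, condition also on all the $\varphi_j$. Then $o$ is fixed, and $h_l$ is uniform on the unit sphere of a subspace of dimension $d-L-J$. The probability is at most $\bar\Phi((1-\nu)a')+o(1)$ as $d\to\infty$.

For the second event, take a union bound over the at most $(J+2)^K$ sequences of earlier labels. Fix one sequence and feed the corresponding responses to the selector, whether or not they are optimal. The resulting $o$ depends only on the $\varphi_j$ named in the sequence. At least $J-K$ others form a uniform frame in the remaining subspace, so their $Z_j$ converge to independent standard Gaussians as $d\to\infty$. The limiting probability is at most
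$$(J+2)^K\exp\big(-(J-K)\,\bar\Phi((1-\nu)T)\big).$$
This tends to $0$ as $J\to\infty$, because $\bar\Phi((1-\nu)T)=J^{-(1-\nu)^2+o(1)}$.

Sum over the $K$ queries and choose $\nu,L,J,d$ in the stated order. Property 3 then holds on average over frames, and hence for some frame. ∎

### C.2 Full Proof

**Theorem 2.** Take $Q,a,a'$ from Lemma 4. Define $B$ by $\bar\Phi(B)=1/(N\log N)$, and set $\delta=1/N$ and $\eta=(a-a')/B$. Eventually $a>a'>0$. Also $B\sim\sqrt{2\log N}$, so $\eta\to0$ and $\lambda\sim\eta/2$.

Each default run is good with probability $(1-o(1))Q/M$. Random search therefore finds the good model with probability tending to $1$. The selector finds it with probability at most $1/Q+1/\log N+1/N\to0$. Its regret is at least
$$(1-o(1))\,\frac{a-a'}{2B}=(1-o(1))\,\frac{\sqrt{\log M}-\sqrt{\log K}}{2\sqrt{\log N}}.$$
Since $\mathcal R_{\rm priv}\le\mathcal R_{\rm obs}$, this and Appendix B prove the theorem. ∎

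**Theorem 3(b).** Take $a=1$, $B=2\sqrt{\log N}$, $\eta=20G_0$ and $\delta=1/(2N^2)$. The default success probability $p$ lies in $[\bar\Phi(1)-N^{-2},\bar\Phi(1)]\subset[0.15,0.16]$. Thus $G=\lambda p(1-p)\ge G_0$.

The gain is at most $\lambda\le10G_0$. If $\eta B<1$, property 3 also bounds it by
$$\lambda\big(\bar\Phi(1-\eta B)-\bar\Phi(1)+1/N\big)\le\lambda\eta B+1/N.$$
If $\eta B\ge1$, the bound $\lambda\eta B$ is immediate. Finally, $\lambda\eta B\le400G_0^2\sqrt{\log N}$. ∎

**Nonnegative index weights.** Replace domain $j$ by two domains with losses $\pm x_j/\sqrt2$ and index weights $(\pm\theta_j^*)_+$. Norms and distances are preserved. The effective weight $(w_{j+}-w_{j-})/\sqrt2$ still has unit variance, and every index is divided by $\sqrt2$. So the lower bound in Theorem 2 holds for $\theta^*\ge0$ up to this factor.

## D The Polynomial-Time Algorithm

### D.1 Lemma 6

*Let $\hat\theta$ be given by (2), let $x$ be a fresh loss vector, and put $e(x)=\langle\hat\theta-\theta^*,x-\mathbb Ex\rangle$. Then $\mathcal E:=(\mathbb E\,e(x)^2)^{1/2}\le CN^{-1/4}$.*

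*Proof.* Projection does not increase the distance to $\theta^*$. Also $|d_k|\le2$, and $F'\ge c_\sigma$ on $[-2,2]$. Hence
$$\mathbb E|\beta_{k+1}-\theta^*|^2\le\mathbb E|\beta_k-\theta^*|^2-\frac{c_\sigma}{\sqrt n}\,\mathbb E\langle\beta_k-\theta^*,d\rangle^2+\frac1n.$$
Summing over $k$ and applying Jensen's inequality gives $2\mathcal E^2=\mathbb E\langle\hat\theta-\theta^*,d\rangle^2\le2/(c_\sigma\sqrt n)$. ∎

### D.2 Full Proof of Theorem 3(a)

Condition on $\hat\theta$ and on our recipe. By Corollary 1, the predicted index $\langle\hat\theta,x\rangle$ falls in expectation by at least $\psi(G_{\hat\theta})$, where $\psi(g)=tg^2/(1+tg)$. The triangle inequality gives $|G_{\hat\theta}-G_{\theta^*}|\le\mathbb E_w|e(x_r(w))|$. The function $\psi$ is convex and $1$-Lipschitz on $[0,\infty)$. After averaging over $\hat\theta$ and $r$, the predicted gain is therefore at least $\psi(G)-\mathcal E$.

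The true gain differs from the predicted gain by $\mathbb E\,e(x_r(w+t\hat\theta))-\mathbb E\,e(x_r(w))$. The second term is zero. Since $t\hat\theta\in\mathcal C$ has norm at most $t$, Cauchy–Schwarz and the likelihood ratio condition bound the first term in absolute value by $e^{\kappa^2t^2/2}\mathcal E$. Lemma 6 completes the proof. ∎

For the regret claim in Section 5.1, take $t=\frac12\sqrt{\log N}$. Lemma 3, with $\hat\theta$ in the role of $\theta^*$, bounds the regret in the predicted index by $(m_M-m_K)/t$. Passing to the true index costs at most $(M+KN^{1/8})\mathcal E=N^{-1/8+o(1)}$. By Lemma 4, the total is $4\sqrt2+o(1)$ times the minimax regret.

## E Dirichlet Mixtures

Let the weights be independent $\mathrm{Gamma}(\alpha)$ variables divided by $\sqrt{12\alpha}$, with $\alpha\ge3$. The normalized mixture is $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. We show that this law is $9$-regular for the nonnegative orthant. The selected weights $w+t\hat\theta$ are then always positive.

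A log-concave law on the line has $P^2$ at most $12$ times its variance (Bobkov, 1999). Tensorization gives property 1.

For property 2, shift one unscaled coordinate by $v\ge0$. With $U\sim\mathrm{Gamma}(\alpha)$, the second moment of the likelihood ratio is
$$I(v)=e^v\,\mathbb E(1+v/U)^{1-\alpha}=\mathbb Ee^{v(1-Y)},$$
where $Y=U'/U$ for an independent $U'\sim\mathrm{Gamma}(\alpha-1)$. We have $\mathbb EY=1$ and $\operatorname{Var}Y=2/(\alpha-2)$.

For $v\le1$, the inequality $e^y\le1+y+y^2$ on $y\le1$ gives $I(v)\le1+2v^2/(\alpha-2)$.

For $v\ge1$, bound the concave function $U\mapsto(1-\alpha)\log(1+v/U)$ by its tangent at $\alpha$. The slope there lies in $[0,v/(\alpha+v)]$. The gamma moment generating function then gives $I(v)\le(1+v/\alpha)e^{v^2/(\alpha+v)}\le e^{2v^2/\alpha}$.

In both cases $I(v)\le e^{2v^2/(\alpha-2)}$. Rescaling and multiplying over coordinates shows that we may take $\kappa^2=24\alpha/(\alpha-2)\le72$. ∎
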